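# What One Ranking of Demonstrations Is Worth: Minimax Rates for Linear Rewards with Gaussian Features, and a Distribution-Free Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that imitate demonstrations of mixed quality often receive all of their supervision as one ranking of $m$ demonstrations. We determine how accurately such a ranking identifies a linear reward. Suppose that trajectory features are $d$-dimensional Gaussian vectors with unknown mean and covariance, and that the annotator sorts the returns after Gaussian noise of relative size $\sigma\in[0,1]$ is added. For $k=m-d\ge C\log m$, the minimax error of the reward direction is, up to absolute constants,
$$\min\Big\{1,\ \sigma\sqrt{\tfrac dk}+\tfrac{\sqrt{\sigma d}}{m}+\tfrac{d}{mk}\sqrt{\log\tfrac{2m}{k}}\Big\}.$$
A noiseless ranking thus reaches error $\varepsilon$ with $d+\tilde O(\min\{1/\varepsilon,\sqrt{d/\varepsilon}\})$ demonstrations, whereas independent comparisons need order $d/\varepsilon$. For $m\ge Cd$, minimizing the normalized zero-margin ranking loss attains the minimax error without knowledge of $\sigma$. In this range, its noiseless rate $d/m^2$ holds and is optimal for any mixture of demonstrators in which a log-concave component has constant weight. Finally, for any VC class of rewards and any distribution, a reward that fits a noiseless ranking misorders an $\tilde O(1/m^2)$ fraction of pairs outside a set of trajectories of probability $\tilde O(1/m)$.

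## 1 Introduction

We study the supervision needed to learn from demonstrations whose quality ranges from expert behavior to failure. An annotator can score some of the demonstrations [1] or, more easily, put them in order [2]. Confidence-Aware Imitation Learning (CAIL), by Zhang, Cao, Sadigh and Sui [3], takes the second route. Its evaluation data is one ranking of a small subset of the demonstrations. Its outer loss adds a zero-margin hinge penalty over all pairs in that ranking.

The authors of CAIL point out that scores also say how large the differences in quality are. Yet their method works with very few ranked trajectories. Their analysis concerns the optimization of the outer loss, and it leaves two statistical questions open. How much is lost by ranking instead of scoring? Does the outer loss extract everything that the ranking contains?

A ranking contains $\binom m2$ comparisons among only $m$ independent trajectories. Existing analyses of this dependence give errors of order $\sqrt{d/m}$, or at best $d/m$. We show that the true error can be far smaller. Near-ties are the most informative comparisons, and the closest of the $\binom m2$ pairs are nearly disjoint. They therefore act as independent observations.

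Our contributions are:

- **The minimax error.** For linear rewards with Gaussian features and noise, we find the minimax error up to constants for all $\sigma\in[0,1]$ and $m\ge d+C\log m$.
- **Optimality of the ranking loss.** For $m\ge Cd$, the hinge loss underlying CAIL, with one linear normalization, attains this error at every such noise level. Without noise it stays optimal when only a constant fraction of the data is log-concave and the rest has an arbitrary distribution.
- **A distribution-free bound.** For noiseless rankings and any VC class of rewards, the rate $1/m^2$ holds up to a logarithm outside a small exceptional set.

## 2 Related Work

**Learning from Demonstrations with Varying Optimality.** 2IWIL and IC-GAIL learn from confidence scores [1]. T-REX fits a reward to ranked trajectories [2], and CAIL uses a ranking to learn the confidence [3]. None of these works determines the optimal error for a given number of ranked demonstrations.

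**Independent Comparisons.** Under log-concave features, learning a direction from independent noiseless signs takes $\Theta(d/\varepsilon)$ observations [4, 5]. With Gaussian features and logistic noise of size $\sigma\le1$, $N$ signs give error $\sqrt{\sigma d/N}+d/N$ up to logarithms [6]. Shah et al. compare pairwise and cardinal measurements [7]. Zhu et al. analyze many independent lists with bounded Plackett–Luce rewards [8].

**Dependent Comparisons.** Rank-correlation estimators [9] converge at rate $\sqrt{d/m}$ under fixed noise [10]. For Gaussian features, Kadioglu et al. need order $d/\varepsilon^2$ items [11]. The U-process bounds of Clémençon et al. reach rates up to $1/m$ [12]. The closest precursor of our quadratic rate is due to Jamieson and Nowak [13]. Using Cover's count of linear orderings [14], they show that a comparison is undetermined by earlier ones with probability $O(d/m^2)$. Their result averages over a uniformly random realizable ranking and bounds the number of queries. We bound the estimation error for every reward, allow noise, and treat $m$ close to $d$.

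**Techniques.** Our estimator for short rankings builds on Lloyd's weighted least squares for order statistics [15]. We analyze it with bounds from randomized low-rank approximation [16]. Boucheron and Thomas used Rényi's representation to bound variances of order statistics [17], as we do. Our distribution-free proof adapts the ghost-sample argument of Vapnik and Chervonenkis.

## 3 Problem Setting

The demonstrations $\xi_1,\dots,\xi_m$ are independent trajectories from a common distribution $P$, which may mix many demonstrators. Except in Theorem 3, the reward is linear in a known feature map $\phi$. The return is then
$$y_i=\langle w^*,x_i\rangle,\qquad x_i=\sum_t\gamma^t\phi(s_t,a_t)\in\mathbb R^d,\quad d\ge2,$$
where the sum runs along $\xi_i$. The learner observes the $x_i$ and the order $\succ$ of the numbers $y_i+\sigma\zeta_i$. The $\zeta_i$ are independent standard normal variables, and ties are broken by index.

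A ranking does not reveal the scale of the reward. We fix a positive definite matrix $\Sigma$ and normalize $w^{*\top}\Sigma w^*=1$. The error $\operatorname{err}(w)$ is the angle between $w$ and $w^*$ in the inner product $w^\top\Sigma w'$, with $\operatorname{err}(0)=\pi$.

In the **Gaussian model**, $x_i\sim N(\mu,\Sigma)$. Here $\operatorname{err}(w)/\pi$ is the probability that $w$ misorders two new demonstrations. Let $R(m,d,\sigma)$ be the infimum of all $\varepsilon$ such that some estimator has error at most $\varepsilon$ with probability $0.9$, for all $\mu,\Sigma,w^*$. The estimator may know $\sigma$.

We also use a much weaker condition.

**Definition 1.** The features are *$\kappa$-spread* if there are $\rho>0$ and $y_0$ with the following property. For every $u$ with $u^\top\Sigma u=1$ and $u^\top\Sigma w^*=0$, the law of $(\langle w^*,x\rangle,\langle u,x\rangle)$ is at least $\kappa$ times the uniform law on some square $[y_0-\rho,y_0+\rho]\times[z_u-\rho,z_u+\rho]$.

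An isotropic log-concave density in the plane is bounded below by an absolute constant on the disc of radius $1/9$ around its mean [18]. So if one demonstrator has mixture weight $\alpha$ and log-concave features with covariance $\Sigma$, the mixture is $c\alpha$-spread. The other demonstrators may be arbitrary.

The error also controls the choice of confidence. Let $x(\beta)$ be the expected features of the policy obtained with confidence $\beta$. Suppose that $\beta^*$ maximizes $\langle w^*,x(\beta)\rangle$ and $\hat\beta$ maximizes $\langle w,x(\beta)\rangle$ over the same set. By Cauchy–Schwarz, the return lost by using $\hat\beta$ is at most $\operatorname{err}(w)\,\|x(\beta^*)-x(\hat\beta)\|_{\Sigma^{-1}}$.

Throughout, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are absolute unless stated otherwise.

## 4 Learning the Reward from One Ranking

### 4.1 Optimization of the Ranking Loss

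For a linear reward, the outer loss of CAIL before smoothing is
$$\mathcal L(w)=\sum_{i\succ j}\max\{0,-\langle w,x_i-x_j\rangle\}.$$
It vanishes at $w=0$, so we fix the scale with a linear constraint:
$$\hat w\in\arg\min\{\mathcal L(w):\langle a,w\rangle=1\},\qquad a=\sum_{i\succ j}(x_i-x_j).\tag{1}$$
This is a linear program with no tuning parameter. It does not use $\mu$, $\Sigma$ or $\sigma$.

### 4.2 Theoretical Results

All proofs are in the Appendix.

**Theorem 1 (Ranking Loss).**

(a) *Suppose the features are $\kappa$-spread, $\sigma=0$ and $m\ge C_\kappa d$, where $C_\kappa$ depends only on $\kappa$. With probability at least $0.99$, every $w\ne0$ with $\mathcal L(w)=0$ has $\operatorname{err}(w)\le C_\kappa d/m^2$.*

(b) *In the Gaussian model with $\sigma\in[0,1]$ and $m\ge Cd$, with probability at least $0.9$ every solution of (1) satisfies*
$$\operatorname{err}(\hat w)\lesssim\sigma\sqrt{\frac dm}+\frac{\sqrt{\sigma d}}m+\frac d{m^2}.$$

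(c) *Fix any feature distribution, any $\sigma\ge0$ and any $m\ge d$. If $\Sigma^{1/2}w^*$ is uniform on the unit sphere, every estimator has error at least $cd/m^2$ with probability at least $1/2$.*

Our main result shows that every term in (b) is necessary. It also describes what happens as $m$ approaches $d$.

**Theorem 2 (Minimax Error).** *In the Gaussian model, let $\sigma\in[0,1]$ and $k=m-d\ge C\log m$. Then*
$$R(m,d,\sigma)\asymp\min\Big\{1,\ \sigma\sqrt{\frac dk}+\frac{\sqrt{\sigma d}}m+\frac d{mk}\sqrt{\log\frac{2m}k}\Big\}.$$
*For $m\ge2d$, the lower bound holds even when $\mu$ and $\Sigma$ are known.*

**Remark 1.** The first term is the error of least squares when the noisy scores $y_i+\sigma\zeta_i$ themselves are revealed. For $m\ge2d$, the other two terms are the rate for $N=m^2$ independent comparisons quoted in Section 2. In this range, a ranking is worth the lesser of $m$ scores and $m^2$ comparisons. It matches the scores up to a constant exactly when $\sigma\gtrsim1/m$.

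**Remark 2.** Exact scores determine the reward from $d$ demonstrations. In the noiseless Gaussian model, replacing them by a ranking costs only an additive $\tilde O(\min\{1/\varepsilon,\sqrt{d/\varepsilon}\})$ demonstrations.

The next result drops linearity and all assumptions on $P$. Let $\eta(\xi)$ be the true return, and let $\mathcal H$ be a class of functions on trajectories, subject to the usual measurability conditions. We say that $h$ *misorders* a pair if its members can be labeled so that $\eta(\xi)>\eta(\xi')$ and $h(\xi)\le h(\xi')$.

**Theorem 3 (Arbitrary Rewards and Demonstrators).** *Suppose the sets $\{(\xi,\xi'):h(\xi)\le h(\xi')\}$, $h\in\mathcal H$, have VC dimension at most $V$, where $V\ge1$. Let $m\ge2$ and $K=C(V\log m+\log(1/\delta))$. With probability at least $1-\delta$, every $h\in\mathcal H$ that misorders no pair of the $m$ demonstrations has a set $S_h$ of trajectories with*
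$$P(S_h)\le\frac Km,\qquad P^{\otimes2}\big(h\text{ misorders }\{\xi,\xi'\}\text{ and }\xi,\xi'\notin S_h\big)\le\frac K{m^2}.$$

**Remark 3.** The exceptional set cannot be removed. For $m\ge d$, let $x$ equal each coordinate vector with probability $1/(2m)$, and $0$ otherwise. Give the coordinates of $w^*$ random signs. Each coordinate goes unseen with probability at least $1/2$, so every learner misorders an $\Omega(d/m)$ fraction of pairs in expectation.

### 4.3 An Estimator for Short Rankings

When $m\lesssim d$, we use a different estimator. Sort the feature vectors by rank and subtract their average. They form a matrix $X$ whose columns lie in $H=\mathbf 1^\perp\subset\mathbb R^m$.

Let $t$ be a sorted sample of $m$ standard normal variables, and put $q=\mathbb Et\in H$. With $A=120^2$, let $\Lambda$ be the compression to $H$ of
$$\operatorname{Cov}(t)+\sigma^2I+\frac{qq^\top}{Ak}.$$
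The estimator is
$$\tilde w=\arg\min_w\,(Xw-q)^\top\Lambda^{-1}(Xw-q).\tag{2}$$
The difference $t-q$ varies slowly along the ranking, so most of it lies in a few directions. The weighting uses the $k$ surplus demonstrations to discount those directions.

## 5 Conclusion

**Summary.** In the Gaussian linear model, we determined the minimax error of learning from one ranking, for $\sigma\le1$ and $m\ge d+C\log m$. Once $m\ge Cd$, the normalized ranking loss attains it. For noiseless rankings, the quadratic rate extends to spread mixtures and, outside a small set, to all VC classes.

**Limitations and Future Work.** The results are theoretical, and we have not optimized constants. The sharp noisy rates and the estimator (2) rely on Gaussian features. When $m-d\ll d$, our lower bounds use an unknown covariance, so a large unranked pool might improve the rate there. We do not analyze the bi-level or adversarial training used by CAIL.

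## A Proofs

### A.1 Preliminaries

Both estimators commute with invertible affine changes of the features. In the upper bounds we therefore take $\Sigma=I$, and $\mu=0$ in the Gaussian model. A statement holds *typically* if it has probability at least $0.99$. Each upper bound uses fewer than ten such statements.

We use three published facts.

- **(F1)** For $M$ independent points and a class of sets of VC dimension $V$, the expected maximal deviation of a count from its mean is $O(\sqrt{VM})$ [19, Section 8.3]. The proof by symmetrization does not need identical distributions.
- **(F2)** For $N\ge n$, any $N$ quadratic polynomials on $\mathbb R^n$ have at most $(8eN/n)^n$ strict sign patterns [20].
- **(F3)** Let $\Lambda\succ0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Omega$ be a standard Gaussian matrix with $k$ columns, where $4\le k\le\dim\Lambda$, and let $\Pi$ project onto the range of $\Lambda^{1/2}\Omega$. Put $j=\lfloor k/2\rfloor$ and $\tau=\sum_{i>j}\lambda_i$. Then [16, Theorems 10.5 and 10.6]
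$$\mathbb E\|(I-\Pi)\Lambda^{1/2}\|_F\lesssim\sqrt\tau,\qquad\mathbb E\|(I-\Pi)\Lambda^{1/2}\|_{\rm op}\lesssim\sqrt{\lambda_{j+1}}+\sqrt{\tau/k}.$$

**Lemma 1.** *Let $G$ be an $n\times p$ standard Gaussian matrix with $n\ge p$, and let $G^+$ be its pseudoinverse. Let $B$ have $f$ orthonormal columns in the range of $G$, chosen using only that range and randomness independent of $G$. Then $((G^+B)^\top G^+B)^{-1}$ is a standard $f\times f$ Wishart matrix with $n-p+f$ degrees of freedom.*

*Proof.* Write $G=UW$, where $U$ is an orthonormal basis determined by the range. Given the range, $WW^\top$ is orthogonally invariant and has the eigenvalue law of $G^\top G$. It is therefore Wishart with $n$ degrees of freedom. Now $(G^+B)^\top G^+B$ is the compression of $(WW^\top)^{-1}$ to a fixed $f$-dimensional subspace. Its inverse has the stated law by [21, Theorem 3.2.11]. ∎

**Lemma 2.** *For a sorted standard normal sample $t\in\mathbb R^m$, we have $\operatorname{Cov}(t)\preceq I$. If $C\log m\le j\le m$, the eigenvalues of $\operatorname{Cov}(t)$ after the largest $j$ sum to $O(\log(2m/j)/j)$.*

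*Proof.* Sorting is 1-Lipschitz, so the Gaussian Poincaré inequality gives the first claim.

Index so that $t_1\ge\dots\ge t_m$. Rényi's representation gives $t_i=\psi(Y_i)$, where
$$\psi(z)=\Phi^{-1}(1-e^{-z}),\qquad Y_i=\sum_{s=i}^mE_s/s,$$
and the $E_s$ are independent standard exponentials. Fix $i<l\le\min(2i,2m/3)$, and put $z_0=\log(m/l)\asymp\log(2m/i)$ and $S=Y_i-Y_l$. Then
$$\mathbb ES\le\frac{l-i}i,\qquad\operatorname{Var}S\le\frac{l-i}{i^2},\qquad\mathbb E(Y_l-z_0)^2\lesssim\frac1i.$$
The derivative $\psi'$ is the normal Mills ratio evaluated at $\psi$. Hence $|\psi'|+|\psi''|\lesssim z_0^{-1/2}$ on $[z_0/2,\infty)$. When $Y_l\ge z_0/2$, the mean value theorem gives
$$\big|t_i-t_l-\psi(z_0+\mathbb ES)+\psi(z_0)\big|\lesssim z_0^{-1/2}\big(|S-\mathbb ES|+|Y_l-z_0|\,\mathbb ES\big).$$
The event $Y_l<z_0/2$ says that a binomial variable with mean $\sqrt{ml}$ is below $l$. Its probability is at most $e^{-c\sqrt m}$. By Cauchy–Schwarz, it contributes $O(m^{-3})$ to the second moment of the left side. Thus
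$$\operatorname{Var}(t_i-t_l)\lesssim\frac{l-i}{i^2\log(2m/i)}.\tag{3}$$

Put $L=\log(2m/j)$. Make each index $i\le j/8$ a singleton block. Divide the other indices in the top half into groups $m2^{-b-1}<i\le m2^{-b}$, where $1\le b\lesssim L$. Cut group $b$ into at most $j_b=\lceil cj/\sqrt{bL}\rceil$ blocks, each of diameter at most $m2^{-b}/j_b$. Treat the bottom half symmetrically, and make any middle index a singleton. There are at most $j$ blocks in total.

Approximate $t-\mathbb Et$ on each block by its value at one end. By (3), the expected squared error is $O(\sum_b1/(bj_b))=O(L/j)$. The approximation lies in a fixed space of dimension at most $j$, which proves the claim. ∎

Let $\mathcal L_0$ denote the ranking loss summed over the pairs with $y_i>y_j$.

**Lemma 3.** *Suppose the features are $\kappa$-spread. There are $C_1,r_0,c_1>0$, depending only on $\kappa$, such that the following holds. If $m\ge C_1d$ and $C_1d/m^2\le r\le r_0$, then typically*
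$$\mathcal L_0(\alpha w^*+v)>c_1\rho\,m^2r|v|\quad\text{for all }\alpha\in\mathbb R\text{ and }v\perp w^*\text{ with }|v|>r\alpha.$$

*Proof.* Constants in this proof may depend on $\kappa$. Divide $[y_0-\rho,y_0+\rho]$ into $B=\lceil4/r\rceil$ equal bins. A return falls in each bin with probability at least $\kappa/B$. At least half of the bins have probability at most $2/B$. Call these *light*.

Let $n$ be the largest even integer not exceeding $\max\{2,\kappa m/(2B)\}$. Let $J$ count the light bins that contain at least $n$ returns. Each light bin does so with probability $\gtrsim\min\{1,m^2/B^2\}$, and these events are negatively correlated. For small $r_0$ and large $C_1$, Chebyshev's inequality gives $J\gtrsim\min\{B,m^2/B\}$ with probability $0.995$. On this event,
$$Jn\gtrsim\min\{m,m^2r\}\ge C_1d,\qquad Jn^2\gtrsim m^2r.$$

Condition on the bin assignments, and keep the $n$ demonstrations of lowest index in each of the $J$ bins. They are conditionally independent. For a unit vector $u\perp w^*$, call a pair in the same bin a *witness* if it can be labeled so that $y_i>y_j$ and $\langle u,x_j-x_i\rangle\ge\rho$.

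In a light bin, the conditional law of $(y,\langle u,x\rangle)$ is at least $\kappa/2$ times the uniform law on a rectangle of height $2\rho$. So each pair is a witness with probability at least $\kappa^2/32$.

The pairs within bins split into $n-1$ matchings, each with $M=Jn/2$ independent pairs. Apply (F1) to halfspaces in each matching. The expected deviation of the witness count, uniformly in $u$, is $O(n\sqrt{dM})$, whereas its mean is $\gtrsim nM$. For large $C_1$, Markov's inequality shows that with probability $0.995$ every $u$ has $\gtrsim m^2r$ witnesses.

Bins have width at most $\rho r/2$, so each witness contributes at least $\rho r/2$ to $\mathcal L_0(w^*+ru)$. Hence $\mathcal L_0(w^*+ru)\gtrsim\rho m^2r^2$ for every $u$.

The loss $\mathcal L_0(\alpha w^*+v)$ is positively homogeneous and nonincreasing in $\alpha$. For $v\ne0$ with $|v|>r\alpha$, it is therefore at least
$$\frac{|v|}r\,\mathcal L_0\Big(w^*+r\frac v{|v|}\Big)\gtrsim\rho m^2r|v|.$$
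For $v=0$ and $\alpha<0$ it is positive, because the returns are not all equal. ∎

### A.2 Proof of Theoretical Results

#### Proof of Theorem 1

**(a)** Apply Lemma 3 with $r=C_1d/m^2$. Since $\mathcal L\ge\mathcal L_0$, every zero $w=\alpha w^*+v$ of $\mathcal L$ has $|v|\le r\alpha$. If $w\neq0$, its error is at most $r$.

**(b)** Put $\Gamma(w)=\sum_{i<j}|\langle w,x_i-x_j\rangle|$, and define $a_0$ as in (1) using the true order. Then
$$2\mathcal L(w)=\Gamma(w)-\langle a,w\rangle,\qquad2\mathcal L_0(w)=\Gamma(w)-\langle a_0,w\rangle.$$
Let $\nu_i$ be the number of demonstrations ranked below $i$ minus the number ranked above it. Define $\nu^0$ in the same way for the true order. Then $a=\sum_i\nu_ix_i$ and $a_0=\sum_i\nu^0_ix_i$.

The sum $\langle\nu,y\rangle=\sum_{i\succ j}(y_i-y_j)$ has mean $\gtrsim m^2$ and variance $O(m^3)$. So typically $\langle\nu^0,y\rangle\ge\langle\nu,y\rangle\gtrsim m^2$. Also $|\nu^0|\le m^{3/2}$, and typically $|y|\lesssim\sqrt m$. The ratio $\lambda=\langle\nu,y\rangle/\langle\nu^0,y\rangle$ therefore satisfies
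$$\lambda\gtrsim1,\qquad|1-\lambda|\lesssim m^{-3/2}|\nu-\nu^0|.\tag{4}$$

The vector $w^*/\langle a,w^*\rangle$ is feasible in (1), so $\Gamma(\hat w)\le1/\lambda$. The vector $b=a/\lambda-a_0$ is orthogonal to $w^*$. Writing $\hat w=\alpha w^*+v$ with $v\perp w^*$, we obtain
$$2\mathcal L_0(\hat w)\le\langle b,\hat w\rangle\le|b|\,|v|.\tag{5}$$

The components of the $x_i$ orthogonal to $w^*$ are standard Gaussian and independent of $(y,\zeta)$. With (4), this gives, typically,
$$|b|\lesssim\sqrt d\,|\nu/\lambda-\nu^0|\lesssim\sqrt d\,|\nu-\nu^0|.$$
The noise reverses the pair $\{i,j\}$ only if $|y_i-y_j|\le\sigma|\zeta_i-\zeta_j|$. Given $(y_i,\zeta_i)$, these reversals are independent over $j$, and each has probability at most $\sigma(|\zeta_i|+1)$. Hence $\mathbb E|\nu-\nu^0|^2\lesssim m^2\sigma+m^3\sigma^2$. So typically
$$|b|\lesssim m\sqrt{\sigma d}+\sigma\sqrt{dm^3}.$$

Take $r$ to be a large constant times the claimed bound. If $r>r_0$, the claim is trivial. Otherwise, (5) and Lemma 3 force $|v|\le r\alpha$.

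**(c)** Take $\Sigma=I$, and condition on the features, the noise and the estimator's randomness. For almost every $w^*$, the ranking is determined by the signs of at most $\binom m2$ nonzero affine functions of $w^*$. Stereographic projection turns these into signs of quadratic polynomials in $d-1$ variables.

By (F2), the estimator has at most $(Cm^2/d)^{d-1}$ possible outputs. A spherical cap of radius $\varepsilon$ has measure at most $\varepsilon^{d-1}$. The probability of error at most $\varepsilon$ is therefore at most $(Cm^2\varepsilon/d)^{d-1}$. This is at most $1/2$ for $\varepsilon=cd/m^2$. ∎

#### Proof of Theorem 2: upper bound

Put $L=\log(2m/k)$. Theorem 1(b) covers $m\ge Cd$. For $m\lesssim d$, it suffices to show that
$$\operatorname{err}(\tilde w)\lesssim\sigma\sqrt{m/k}+\sqrt L/k.$$
We may assume that $d$ is large and $\sigma$ is below a small constant, since otherwise this bound is trivial. We may also assume $k\le m/(2A)$, by discarding demonstrations according to their index. This changes $m$, $k$ and $L$ by constant factors.

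The sorted returns have the form $(t+\sigma\zeta')/\sqrt{1+\sigma^2}$, where $\zeta'$ is standard Gaussian and independent of $t$. Let $z=q+e$ be the projection of $t+\sigma\zeta'$ onto $H$. Then $\mathbb Ee=0$, $\operatorname{Cov}(e)\preceq2I$ and $\Lambda=\operatorname{Cov}(e)+qq^\top/(Ak)$.

The features orthogonal to $w^*$ form a matrix $G$ with $d-1$ standard Gaussian columns in $H$, independent of $e$. Its range $\mathcal R$ is a uniformly random subspace of codimension $k$ in $H$. The column space of $X$ is $\mathcal R+\mathbb Rz$.

Let $T$ be the sum of the eigenvalues of $\Lambda$ after the largest $\lfloor k/4\rfloor$. Lemma 2 gives
$$T\lesssim\sigma^2m+L/k,\qquad|q|^2=m-\operatorname{tr}\operatorname{Cov}(t)\ge m/2\ge Ak.$$

Write $\|f\|^2=f^\top\Lambda^{-1}f$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal R$ for this norm, and let $\mathsf P^\perp=I-\mathsf P$. We can represent $\mathcal R$ as $\ker\Omega^\top$, with $\Omega$ as in (F3). Then $\mathsf P\Lambda^{1/2}=\Lambda^{1/2}(I-\Pi)$. Since $\lambda_{\lfloor k/2\rfloor+1}\lesssim T/k$, (F3) shows that typically
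$$\|\mathsf P\Lambda^{1/2}\|_F\lesssim\sqrt T,\qquad\|\mathsf P\Lambda^{1/2}\|_{\rm op}\lesssim\sqrt{T/k}.$$
We have $\operatorname{Cov}(e)\preceq\Lambda$ and $\|q\|^2\le Ak$, and $\mathsf P^\perp$ has rank $k$. So typically
$$|\mathsf Pe|+|\mathsf Pq|\lesssim\sqrt T,\qquad\|\mathsf P^\perp e\|\le10\sqrt k.\tag{6}$$

In particular $|\mathsf Pq|\le|q|/2$. Also $q^\top\Lambda q\le3|q|^4/(Ak)$. By Cauchy–Schwarz,
$$\|\mathsf P^\perp q\|\ge\frac{\langle q,\mathsf P^\perp q\rangle}{\sqrt{q^\top\Lambda q}}\ge\frac{\sqrt{Ak}}4=30\sqrt k.$$

The fitted vector $X\tilde w$ is the projection of $q$ onto $\mathcal R+\mathbb Rz$ in the norm $\|\cdot\|$. It therefore equals $\mathsf Pq+\alpha\mathsf P^\perp z$, where
$$|1-\alpha|\le\|\mathsf P^\perp e\|/\|\mathsf P^\perp z\|\le1/2.$$
Thus $X\tilde w=\alpha z+h$ with $h=(1-\alpha)\mathsf Pq-\alpha\mathsf Pe\in\mathcal R$. By (6), $|h|\lesssim\sqrt T$.

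The vector $h$ depends only on $e$ and $\mathcal R$. Lemma 1 shows that $|h|^2/|G^+h|^2$ has law $\chi^2_{k+1}$. So typically
$$\operatorname{err}(\tilde w)\le2|G^+h|\lesssim\sqrt{T/k}\lesssim\sigma\sqrt{m/k}+\sqrt L/k.\qquad∎$$

#### Proof of Theorem 2: lower bound

It suffices to bound $R$ below by each term separately. Theorem 1(c) gives $R\gtrsim d/m^2$.

**Step 1: The information in a noisy ranking.** Let $\sigma>0$, $\mu=0$ and $\Sigma=I$. Move $w^*$ along a great circle with unit tangent $u$. The derivative of the log-likelihood of the data is
$$\sigma^{-1}\sum_i\langle u,x_i\rangle\,\mathbb E[\zeta_i\mid y,\succ].$$
The $\langle u,x_i\rangle$ are independent standard normals, independent of $(y,\zeta)$. So the Fisher information is $\sigma^{-2}\sum_i\mathbb E\big(\mathbb E[\zeta_i\mid y,\succ]^2\big)$.

Conditioning also on $(\zeta_j)_{j\ne i}$ can only increase the $i$-th term. The ranking then locates $\zeta_i$ among the cut points $g_j=(y_j+\sigma\zeta_j-y_i)/\sigma$. Let $D=\min_j|g_j|$.

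Given the cut points, the second moment of the conditional mean is at most $1$. If $D\ge1$, it is $O(\mathbb E[\zeta_i^2;|\zeta_i|\ge D])$, because one cell contains $(-D,D)$ and $\mathbb E\zeta_i=0$. In both cases it is $O(e^{-D})$. Since $\mathbb Ee^{-|g_j|}\lesssim\sigma$, the Fisher information is $O(I_0)$, where
$$I_0=\sigma^{-2}m\min\{1,m\sigma\}.$$

Consider the rewards proportional to $(1,\delta\tau)$, with $\tau$ uniform on $\{\pm1\}^{d-1}$ and $\delta=c\min\{I_0^{-1/2},d^{-1/2}\}$. Integrating along great circles shows that neighboring sign vectors give data laws within total variation $0.1$.

By Assouad's argument, every estimator gets an expected fraction at least $0.45$ of the signs wrong. So with probability at least $1/4$, at least a quarter of the signs are wrong. Therefore
$$R\gtrsim\delta\sqrt d\asymp\min\{1,\ \sigma\sqrt{d/m}+\sqrt{\sigma d}/m\}.$$
This completes the proof when $k\gtrsim m$, with $\mu$ and $\Sigma$ known. From now on, assume $k\le cm$ for a small constant $c$. Then $d\asymp m$.

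**Step 2: Reduction to a location problem.** For $v\in\mathbb R^{d-1}$, consider
$$x_i=(y_i+\langle v,g_i\rangle,\ g_i),\qquad(y_i,g_i)\sim N(0,I_d),\qquad w^*=(1,-v).$$
An estimate $(1,-\hat v)$ has error $\arctan|\hat v-v|$. An estimate whose first coordinate is not positive has error at least $\pi/2$.

Let $G$ have rows $g_i$, and let $Q$ project onto the orthogonal complement of its range. This complement has dimension $k+1$. The data are equivalent to $(G,Qy,\succ,v+G^+y)$.

Draw $v$ uniformly from a ball whose radius tends to infinity. In the limit of total variation, $v+G^+y$ is independent of $(G,y,\zeta)$. It therefore suffices to bound below the error of estimating $G^+y$ from $(G,Qy,\succ)$.

**Step 3: The term $\sigma\sqrt{d/k}$.** Reveal the scores $y+\sigma\zeta$. Given these, $G$ and $Qy$, the vector $G^+y$ is Gaussian with covariance $\frac{\sigma^2}{1+\sigma^2}(G^\top G)^{-1}$.

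Each diagonal entry of $(G^\top G)^{-1}$ is the reciprocal of a $\chi^2_{k+2}$ variable. The harmonic mean inequality and Markov's inequality show that the trace is typically $\gtrsim d/k$. By the Anderson and Paley–Zygmund inequalities, every estimate is off by $\gtrsim\sigma\sqrt{d/k}$ with probability at least $1/4$.

**Step 4: The term $\sqrt L/k$.** Reveal $\sigma y-\zeta$, which is independent of $y+\sigma\zeta$. Up to a known shift and a factor in $[1,\sqrt2]$, this reduces the problem to $\sigma=0$.

Divide $[0,\sqrt L]$ into $4(k+1)$ intervals of length $\ell\asymp\sqrt L/k$. Since $k\ge C\log m$, we have $\ell\sqrt L\le1/100$. The normal density thus varies by a factor at most $e^{0.01}$ on each interval. Each interval contains $\gtrsim\sqrt{m/k}$ returns in expectation.

Consider an interval $(a,a+\ell)$ with $n\ge1$ returns, and put $j=\lceil n/2\rceil$. Write the $j$-th smallest return as $a+\ell s$. Write the smaller ones as $a+\ell sp_i$ and the larger ones as $a+\ell-\ell(1-s)p_i$, and set $p_j=1$. For fixed $p$, the returns in the interval are affine in $s$ with slope $\ell p$.

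Call the interval *good* if $n\ge100$ and $|p|^2\ge n/64$. Every return in the middle half of the interval has $p_i\ge1/4$, so each interval is good with probability at least $0.99$. With probability at least $0.98$, there are $2(k+1)$ good intervals. Reveal the interval memberships, all the vectors $p$, and all returns outside the first $2(k+1)$ good intervals.

The remaining variables $s$ are conditionally independent. Each has density proportional to
$$s^{j-1}(1-s)^{n-j}\exp\Big(-\tfrac12\sum_iy_i(s)^2\Big).$$
The second derivative of the log-density is at most $-(n-1)$, so $\operatorname{Var}s\le1/(n-1)$ by the Brascamp–Lieb inequality.

The exponent in the last factor has derivative at most $n\ell\sqrt L\le n/100$ in absolute value. Hence the mode lies in $[1/4,3/4]$. On $[1/8,7/8]$, the second derivative of the log-density is at least $-Cn$. The density is therefore $O(\sqrt n)$ everywhere.

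Collect the variables $|p|(s-\mathbb Es)$ into a vector $\theta\in\mathbb R^{2(k+1)}$. Then
$$y=\bar y+\ell\,\Psi\theta,$$
where $\bar y$ and $\Psi$ are known and $\Psi$ has orthonormal columns. The coordinates of $\theta$ are independent and centered, with variances at most $2$ and densities $O(1)$. All of these objects are independent of $G$.

Almost surely, $F=\ker(Q\Psi)$ has dimension $k+1$. Reveal the component $\theta_{F^\perp}$, which determines $Qy$. Apply Lemma 1 to a basis of $\Psi F$. The resulting Wishart matrix has dimension $k+1$ and $2(k+1)$ degrees of freedom, so its norm is typically $O(k)$. Hence
$$|G^+\Psi f|\gtrsim|f|/\sqrt k\quad\text{for all }f\in F.$$
An estimate of $G^+y$ with error at most $\delta\ell$ thus gives an estimate of $\theta_F$ with error at most $C\delta\sqrt k$.

Condition on $G$ and on everything revealed before $\theta_{F^\perp}$. The estimate of $\theta_F$ is then a function of $\theta_{F^\perp}$ and independent randomness. Typically $|\theta|\lesssim\sqrt k$, and the density of $\theta$ is at most $C^{k+1}$. A ball of radius $r\sqrt k$ in dimension $k+1$ has volume at most $(Cr)^{k+1}$. By Fubini's theorem, the estimate succeeds with probability at most $0.01+(C\delta)^{k+1}$.

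Taking $\delta$ to be a small constant gives
$$R\gtrsim\ell\asymp\frac{d\sqrt L}{mk}.\qquad∎$$

#### Proof of Theorem 3

**Step 1: The exceptional set.** Fix $h$, and let $W$ be the symmetric set of pairs that it misorders. Consider the symmetric functions $f$ with
$$0\le f\le\mathbf 1_W,\qquad\int f(\xi,\xi')\,dP(\xi')\le1/m\quad\text{for almost every }\xi.$$
They form a weakly compact subset of $L^2(P^{\otimes2})$. Choose one that maximizes $\iint f$, and put $\mu_h=m^2\iint f$.

Let $S_h$ be the set of $\xi$ for which the integral constraint is tight. Then $P(S_h)\le\mu_h/m$. Moreover, $f=1$ almost everywhere on $W\cap(S_h^c\times S_h^c)$, since otherwise $f$ could be increased. That set therefore has probability at most $\mu_h/m^2$. It remains to show that $\mu_h\le K$ for every $h$ that fits the sample.

**Step 2: A large value of $\mu_h$ gives many disjoint errors.** Draw $m$ new trajectories. Mark each pair independently with probability $f(\xi_i,\xi_j)/16$. Let $Z$ count the marked pairs, and let $Z'$ count the unordered pairs of marked pairs that share a trajectory.

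We have $\mathbb EZ\ge\mu_h/64$. The integral constraint gives $\mathbb EZ'\le\mathbb EZ/16$ and $\operatorname{Var}Z\le\frac98\mathbb EZ$. Suppose $\mu_h>K$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ both $Z\ge\mathbb EZ/2$ and $Z'\le\mathbb EZ/4$ hold. Deleting one marked pair from each overlap then leaves at least $K/256$ disjoint misordered pairs.

**Step 3: Symmetrization.** Let $\mathcal E$ be the event that some $h$ with $\mu_h>K$ fits the sample. Let $\mathcal E'$ be the event, for $2m$ trajectories, that some $h$ fits the first $m$ but misorders $K/256$ disjoint pairs among all $2m$. Step 2 gives $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

Condition on the $2m$ trajectories without their order. By Sauer's lemma, $\mathcal H$ induces at most $(4m^2+1)^V$ graphs of misordered pairs on them. Fix one graph with $K/256$ disjoint edges. A subset chosen by independent fair coins contains none of these edges with probability at most $(3/4)^{K/256}$. Conditioning that subset to have size $m$ multiplies the bound by at most $2m+1$. Hence
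$$\Pr(\mathcal E)\le2(2m+1)(4m^2+1)^V(3/4)^{K/256}\le\delta,$$
provided the constant in $K$ is large enough. ∎
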